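# Online Supervised Learning with Distributed Features over Byzantine Multiagent Systems: The Optimal Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents on a graph observe different features of one data stream. For each of $T$ samples they communicate for $M$ rounds, predict, and then see the label. We allow an unknown set of agents, of any size, to be Byzantine, and we assume neither signatures nor redundant connectivity. We give a deterministic algorithm that sends one $O(\log T)$-bit number per round. With it, every honest agent competes with the best bounded linear predictor on the pooled features of any connected honest set containing that agent. For least squares or logistic regression, and a set of diameter $D\le M/4$, the regret is $\widetilde O(D\sqrt T)+O(TD^2/M^2)$. We prove that the second term is optimal, up to a logarithmic factor, among all protocols whose communication is subexponential in $D$. In particular, on certain networks of logarithmic size, $\widetilde\Theta(T^{1/4})$ rounds per sample are necessary and sufficient for regret $\widetilde O(\sqrt T)$, whereas $O(\log T)$ rounds suffice without faults.

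## 1. Introduction

In many networks each agent measures a different part of the same sample, and the agents wish to predict as well as a learner that sees all the parts. Batch methods for this task include [1, 2]. An, He, Hu, and Liu [3] posed the online problem. Their algorithm runs $M$ consensus steps per sample to estimate the sum of the local scores, and then takes local gradient steps. This raises two questions. What must be assumed about the network for such learning to be possible? How many rounds per sample does it need?

Consensus on a sum requires every agent to cooperate, since one faulty agent can shift the sum at will. The usual remedies need redundancy. Without signatures, agreement in the presence of $f$ Byzantine agents requires $3f+1$ agents and connectivity $2f+1$ [4, 5], and local resilient consensus rules need further graph conditions [6]. For distributed features, Byzantine participants have been studied in federated training [7], and device and link failures in collaborative inference [8]. In multitask learning, weighting neighbors by their losses tolerates any number of Byzantine agents [9]. That setting does not require combining features held by distant agents.

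Another line of work exchanges forecasts of the label, following the agreement theorems [10, 11]. Collina et al. [12] obtain online information aggregation for two cooperating parties. Kearns, Roth, and Ryu [13] pass regression predictions along a directed acyclic graph. Their argument uses only the agents on one path, and it is the closest precursor of our upper bound. It concerns a fixed data distribution, and the worst-case excess risk decays no faster than the inverse of the depth. Sharper rates and finite-sample bounds appear in [14–16]. The lower bounds in [13–15] concern that particular protocol. The round lower bounds for feature-partitioned optimization in [17] also restrict the class of algorithms.

We determine the dependence of the regret on $M$ when any of the agents may be Byzantine. Our contributions are as follows.

1. **Connectivity of the honest agents is enough.** For generalized linear losses we give a deterministic algorithm with scalar messages. Its regret does not depend on the number or the behavior of the faulty agents (Theorem 1).
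2. **Its dependence on $M$ is optimal.** We prove a matching lower bound against arbitrary randomized protocols (Theorem 3). The bound holds with i.i.d. data, four scalar features, an honest majority of more than four fifths, and exponentially long messages.
3. **The positive result extends.** A variant handles every convex Lipschitz loss with binary labels, and adversarially time-varying links, with a weaker dependence on $M$ (Theorem 2). Time-varying topology is one of the directions left open in [3].

The algorithm uses defensive forecasting [18] with second-order betting [19]. It also uses the known passage from orthogonal residuals to generalized linear losses [20]. The lower bound combines covering graphs [5], an information direct-sum argument [21], and the tridiagonal matrix of first-order optimization lower bounds [22]. Its main new ingredient is a Gaussian field on the covering tree, whose forward and backward innovations are hidden at two distant honest agents.

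Section 2 formulates the problem. Section 3 presents the algorithm and Section 4 analyzes it. Section 5 gives the lower bound, and Section 6 concludes. Proofs are in the Appendix.

*Notation and terminology.* Norms and inner products are Euclidean unless marked otherwise. When the time index is dropped, a scalar quantity denotes the vector of its $T$ values. We write $s_+=\max\{s,0\}$, and clip for projection onto $[-1,1]$. TV is total variation distance, and mutual information is measured in nats. A tilde in asymptotic notation hides logarithmic factors.

## 2. Problem Formulation

The agents are the vertices of an undirected graph $\mathcal G$ of maximum degree $\Delta\ge1$. Let $\mathcal E_i$ consist of agent $i$ and its neighbors. At each time $t=1,\dots,T$, where $T\ge2$:

1. Agent $i$ receives $x_{t,i}\in\mathbb R^{d_i}$ with $\|x_{t,i}\|\le1$.
2. Neighbors exchange messages for $M$ synchronous rounds.
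3. Agent $i$ outputs a score $\hat z_{t,i}\in\mathbb R$.
4. Every agent observes the label $y_t\in[-1,1]$.

The data may be chosen adversarially.

**Assumption 1.** A fixed, unknown set of agents is faulty, and the others are honest. Faulty agents may collude, know all data and labels in advance, and send different messages to different neighbors. An agent knows on which link a message arrives. No secret keys or signatures are set up in advance.

A *team* is a set $\mathcal C$ of honest agents that induces a connected subgraph. Its diameter is measured inside that subgraph. For a loss $Q$, a radius $U>0$, and $i\in\mathcal C$, define

$$
\mathrm{Reg}_i^T(\mathcal C)=\sum_{t=1}^TQ(\hat z_{t,i};y_t)-\min_{\sum_{j\in\mathcal C}\|\omega_j\|\le U}\ \sum_{t=1}^TQ\Big(\sum_{j\in\mathcal C}\omega_j^\top x_{t,j};\,y_t\Big).\tag{1}
$$

Features outside the honest component of $i$ cannot be included in the benchmark, because the faulty agents may stay silent.

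**Assumption 2.** Up to a term depending only on $y$, the loss is $Q(z;y)=\psi(z)-yz$. The function $\psi:\mathbb R\to\mathbb R$ is convex and has a $\beta$-Lipschitz derivative, with $\beta U\ge1$. We allow $\beta=\infty$, meaning that $\psi$ is only convex.

Least squares has $\psi(z)=z^2/2$. The logistic loss $\ln(1+e^{-2yz})$, for $y=\pm1$, has $\psi(z)=\ln\cosh z$.

**Remark 1.** There are two difficulties.

1. A useful feature may be independent of the label and help only by cancelling noise in a distant feature. A relay then cannot judge it by its predictive value.
2. The honest agents cannot, in general, agree on a sum or a gradient. They cannot even relay one bit reliably.

## 3. Distributed Feature Online Forecasting Algorithm

Replacing $\psi(z)$ by $\psi(Uz)/U$ divides scores and regret by $U$ and replaces $\beta$ by $\beta U$. We therefore describe the algorithm for $U=1$.

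Agents exchange *forecasts* $\pi\in[-1,1]$ of the label. A forecast is converted into a score by

$$
z(\pi)=\arg\min_{|z|\le3}\Big\{\psi(z)-\pi z+\frac{z^2}{2T}\Big\}.\tag{2}
$$

By strong convexity, this map is $T$-Lipschitz.

Agent $i$ runs stages $k=0,\dots,M$. Each stage has a parameter vector $\omega_i^k$ in the unit ball and its own copy of the forecaster of Lemma 1 below. The forecaster is given a list of *tests*, which are functions of the candidate forecast $\pi$. It keeps its residuals nearly orthogonal to every test.

Put $K=\lfloor M/4\rfloor$ and

$$
\alpha_k=\frac{\min\{k,\,2K+1-k\}}{K(K+1)}\quad(1\le k\le2K),\qquad \alpha_k=0\ \text{otherwise}.\tag{3}
$$

These weights sum to one. Let $\pi_{t,j}^l$ be the stage-$l$ forecast received from agent $j$. A missing or malformed message is read as $0$. The tests of agent $i$ at stage $k$ are:

- **(T1)** the local score $(\omega_{t,i}^k)^\top x_{t,i}$;
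- **(T2)** $z(\pi)$, and $z(\pi_{t,j}^l)$ for all $j\in\mathcal E_i$ and $l<k$;
- **(T3)** $\pi-\pi_{t,i}^l$ for all $l<k$;
- **(T4)** for $k\ge1$ and each neighbor $j$, the last disagreement $\pi_{t,i}^{k-1}-\pi_{t,j}^{k-1}$ and the accumulated disagreement $\sum_{l<k}\alpha_l(\pi_{t,i}^l-\pi_{t,j}^l)$.

> **Algorithm 1 (agent $i$).** Set $\omega_{1,i}^k=0$ for all $k$. For $t=1,\dots,T$:
>
> 1. For $k=0,\dots,M$, compute $\pi_{t,i}^k$ from tests (T1)–(T4). If $k<M$, send it to all neighbors and receive their forecasts. This exchange is round $k$.
> 2. Output $\hat z_{t,i}=z(\pi_{t,i}^M)$.
> 3. Observe $y_t$ and update the forecasters.
> 4. For each $k$, let $\omega_{t+1,i}^k$ be the projection of $\omega_{t,i}^k+(y_t-\pi_{t,i}^k)x_{t,i}/(2\sqrt T)$ onto the unit ball.

**Remark 2.** The algorithm never tries to identify a faulty agent. It needs no global identifiers and no knowledge of the graph beyond an agent's own links. Neither feature vectors nor parameters are transmitted.

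## 4. Algorithm Analysis

### 4.1. Convergence Analysis

The first lemma is a finite-precision combination of the techniques of [18, 19].

**Lemma 1.** *Let $H$ and $\Gamma$ be positive integers. Suppose that before each label, $H$ tests $h_t:[-1,1]\to[-3,3]$ are revealed, each $\Gamma$-Lipschitz. There is a deterministic rule choosing $\pi_t$ from a grid of mesh $1/(\Gamma T)$ such that, for every test, the vector $h=(h_t(\pi_t))_{t\le T}$ satisfies*

$$
|\langle y-\pi,h\rangle|\le\tau\|h\|+\tau^2,\qquad\tau=6\sqrt{\ln(4HT)}.\tag{4}
$$

Algorithm 1 has $\Gamma=T$ and at most $8M\Delta$ tests per stage. From now on, $\tau=6\sqrt{\ln(32M\Delta T)}$. Inequality (4) holds for every sequence of tests, so faulty messages cannot invalidate it.

The next lemma shows that honest neighbors nearly agree on their averaged forecasts $\bar\pi_i=\sum_k\alpha_k\pi_i^k$. The learning errors of the stages do not accumulate.

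**Lemma 2.** *Let $M\ge4$ and $p\in\mathbb R^T$, and put $V_i=\sum_k\alpha_k\|\pi_i^k-p\|^2$. Any two adjacent honest agents satisfy*

$$
\|\bar\pi_i-\bar\pi_j\|^2\le200\tau^2+\frac{64(V_i+V_j)}{K^2}.\tag{5}
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $1\le D\le M/4$. Simultaneously for every team $\mathcal C$ of diameter at most $D$ and every $i\in\mathcal C$, Algorithm 1 satisfies*

$$
\mathrm{Reg}_i^T(\mathcal C)\le42\,UD\tau\sqrt T+T\min\Big\{\frac{72\beta U^2D^2}{K^2},\ \frac{24UD}{K}\Big\},\qquad K=\lfloor M/4\rfloor.\tag{6}
$$

**Remark 3.** The bound involves neither the dimension, nor the size of the network, nor the number of faults. For fixed $U$ and $D$, regret $\widetilde O(\sqrt T)$ is reached with $O(T^{1/4})$ rounds for smooth $\psi$, and with $O(T^{1/2})$ rounds for any convex $\psi$.

We next drop Assumption 2, so as to include the hinge loss, and let the topology vary. In each round an adversary chooses which edges are active. An active edge works in both directions, and an agent sees which messages arrive.

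**Theorem 2.** *Let Assumption 1 hold, let $y_t\in\{-1,1\}$, and let $Q(\cdot;y)$ be convex and $1$-Lipschitz. A deterministic variant of Algorithm 1, also with $O(\log T)$-bit messages, has the following guarantee. Let $\mathcal C$ be a set of $n$ honest agents. Suppose that, within each sample, the edges inside $\mathcal C$ that are active during any $B$ consecutive rounds connect $\mathcal C$. If $M\ge2B$, then every $i\in\mathcal C$ satisfies*

$$
\mathrm{Reg}_i^T(\mathcal C)=O\Big(Un^2B\Big(\tau\sqrt T+\frac T{\sqrt M}\Big)\Big).\tag{7}
$$

### 4.2. Complexity Analysis

*Time.* For each sample, agent $i$ uses $O(Md_i+M^2\Delta\log^2T)$ arithmetic operations and evaluations of (2).

*Space.* It stores $O(Md_i+M^2\Delta\log T)$ numbers and no past samples.

*Communication.* It broadcasts $M$ numbers of $O(\log T)$ bits per sample. Each link carries $O(MT\log T)$ bits over the whole run.

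## 5. Lower Bound

One might hope that a better protocol could learn whom to trust, and then predict in $O(D)$ rounds. We show that this is impossible with subexponential communication.

In this section a protocol may know the graph, the identities, the loss, and $T$. It may use public and private randomness and unlimited computation. It may also use any fixed number of additional rounds after each label. Message lengths are prescribed in advance, and $b$ is the largest total number of bits carried by one link.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $q\ge1$, $D\ge16q+4$, and $M\ge D$ be integers. Put $L=\lfloor2M/D\rfloor+1$ and suppose $1\le\beta U\le L$. Let $\psi(z)$ be $\beta z^2/2$ or $\beta^{-1}\ln\cosh(\beta z)$.*

*There is a graph with $D+4q+1$ agents and maximum degree at most $4$ on which the following holds. For every $T$ and every protocol with $b\le c_02^q/L^5$, there are $4q$ faulty agents, a strategy for them, and an i.i.d. data stream such that the honest agents form a team $\mathcal C$ of diameter $D$, and some $u\in\mathcal C$ has*

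$$
\mathbb E\,\mathrm{Reg}_u^T(\mathcal C)\ge\frac{c_0\,\beta U^2\,T}{L^2\ln L}.\tag{8}
$$

*The labels are binary. Four honest agents hold one scalar feature each, and the other honest agents hold none.*

**Corollary 1.** *There are absolute constants $c,C>0$ with the following property. Let $D\ge20$, $M\ge4D$, $\beta U\ge1$, and $CMT\ln T\le b\le c\,2^{D/16}/M^5$. Let $\mathcal R$ be the minimax regret with budget $b$, in the worst case over graphs of degree at most $4$, teams of diameter at most $D$, and losses satisfying Assumption 2. With $\varepsilon=\min\{\beta U^2D^2/M^2,\ UD/M\}$,*

$$
c\Big(U\sqrt T+\frac{\varepsilon T}{\ln M}\Big)\le\mathcal R\le C\Big(UD\sqrt{T\ln(MT)}+\varepsilon T\Big).\tag{9}
$$

**Remark 4.** Take least squares or logistic regression with $U=1$, and allow messages of length polynomial in $T$. Choose $q$ to be a sufficiently large multiple of $\ln T$, and put $D=16q+4$. The network of Theorem 3 then has $O(\log T)$ agents, fewer than a fifth of them faulty. On it, regret $\widetilde O(\sqrt T)$ requires $\widetilde\Omega(T^{1/4})$ rounds per sample, and Theorem 1 matches this. Without faults, the four features could be delivered to everyone in $D$ rounds.

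**Remark 5.** An exponential restriction on $b$ is necessary. For every agent $i$ and every walk of length at most $D$ from $i$, let the last agent on the walk keep a separate parameter vector in the unit ball and send its score along the walk. Agent $i$ clips the scores, predicts $U$ times a convex combination of them and $0$, and returns its prediction along the walks. The combination is updated by exponentiated gradient and the parameters by gradient descent, both on the linearized loss.

Now compare with one honest walk per team member, and add the two standard regret bounds [23]. For a loss that is $1$-Lipschitz on $[-U,U]$, the regret is $O(U\sqrt{TD\ln(2\Delta)})$. This uses only $M=2D$ rounds, but $(2\Delta)^{O(D)}$ scalars per message.

## 6. Conclusions

When labels are observed by all, connected honest agents can learn from their pooled features whatever the other agents do. The main cost of Byzantine faults is latency. For least squares and logistic regression with subexponential communication, the worst-case number of rounds per sample needed for small average regret $\varepsilon$ is $\widetilde\Theta(UD/\sqrt\varepsilon)$, once $T$ is large enough for the statistical term to be negligible.

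Three questions remain open. The statistical terms in (9) differ by a factor $\widetilde O(D)$. We do not know whether the rate $M^{-1/2}$ in Theorem 2 is optimal. Finally, the faulty agents in Theorem 3 simulate an exponentially large network, so the lower bound does not cover computationally bounded adversaries.

## Appendix

### A. Proof of Lemma 1

Let $\eta$ range over $\pm2^{-l}/12$ for $0\le l\le\lceil\log_2T\rceil$. There are at most $2HT$ pairs $(h,\eta)$. Define

$$
W_t^{h,\eta}=\prod_{s\le t}\big(1+\eta h_s(\pi_s)(y_s-\pi_s)\big),\qquad W_t=\sum_{h,\eta}W_t^{h,\eta}.
$$

Every factor lies in $[1/2,3/2]$. We have $W_t-W_{t-1}=F_t(\pi_t)(y_t-\pi_t)$, where $F_t(\pi)=\sum_{h,\eta}\eta W_{t-1}^{h,\eta}h_t(\pi)$. This function is $(\Gamma W_{t-1}/12)$-Lipschitz.

If $F_t(1)\ge0$, choose $\pi_t=1$. Otherwise, if $F_t(-1)\le0$, choose $\pi_t=-1$. In both cases $W_t\le W_{t-1}$. In the remaining case, bisection finds adjacent grid points between which $F_t$ vanishes. Choose either one, so that $|F_t(\pi_t)|\le W_{t-1}/(12T)$.

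Thus $W_t\le(1+1/(6T))W_{t-1}$ in every case, and $W_T\le4HT$. Put $\lambda=\ln(4HT)$. Since $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$, every positive $\eta$ in the list satisfies

$$
|\langle y-\pi,h\rangle|\le\lambda/\eta+4\eta\|h\|^2.
$$

Assume $h\ne0$ and let $\eta^*=\sqrt\lambda/(2\|h\|)\ge1/(6\sqrt T)$. If $\eta^*\ge1/12$, the choice $\eta=1/12$ gives the bound $12\lambda+2\sqrt\lambda\|h\|$. Otherwise the list contains some $\eta\in[\eta^*/2,\eta^*]$, which gives $6\sqrt\lambda\|h\|$. Both imply (4). ∎

For an honest agent, write $r_i^k=y-\pi_i^k$ and $z_i^k=z(\pi_i^k)$. By (4) and the trivial bound $6T$, every test $h$ of stage $k$ satisfies

$$
|\langle r_i^k,h\rangle|\le\tfrac18\|h\|^2+3\tau^2\qquad\text{and}\qquad|\langle r_i^k,h\rangle|\le6\tau\sqrt T.\tag{A.1}
$$

### B. Proof of Lemma 2

*Step 1: movement of one agent.* For $l<l'$, put $h=\pi_i^{l'}-\pi_i^l$. Then $\|r_i^l\|^2-\|r_i^{l'}\|^2=\|h\|^2+2\langle r_i^{l'},h\rangle$. By (T3) and (A.1),

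$$
\tfrac34\|h\|^2-6\tau^2\le\|r_i^l\|^2-\|r_i^{l'}\|^2\le\tfrac54\|h\|^2+6\tau^2.
$$

Sum the left inequality over consecutive stages, and apply the right one to the endpoints. This gives

$$
\sum_{k=l}^{l'-1}\|\pi_i^{k+1}-\pi_i^k\|^2\le2\|\pi_i^{l'}-\pi_i^l\|^2+8\tau^2(l'-l+1).\tag{B.1}
$$

*Step 2: disagreement is bounded by movement.* Let $d^k=\pi_i^k-\pi_j^k=r_j^k-r_i^k$. At stage $k+1$, both agents test $d^k$, up to sign. Hence $|\langle d^{k+1},d^k\rangle|\le\frac14\|d^k\|^2+6\tau^2$. Expanding $\|d^{k+1}-d^k\|^2$ gives

$$
\|d^k\|^2+\|d^{k+1}\|^2\le2\|d^{k+1}-d^k\|^2+24\tau^2\le4\|\pi_i^{k+1}-\pi_i^k\|^2+4\|\pi_j^{k+1}-\pi_j^k\|^2+24\tau^2.
$$

Together with (B.1), this yields

$$
\sum_{k=l}^{l'}\|d^k\|^2\le8\|\pi_i^{l'}-\pi_i^l\|^2+8\|\pi_j^{l'}-\pi_j^l\|^2+88\tau^2(l'-l+1).\tag{B.2}
$$

For $1\le l\le K$, take $l'=2K+1-l$ and $c_l=\alpha_l^2-\alpha_{l-1}^2$. Then $0\le c_l\le2\alpha_l/K^2$ and $\sum_{l:\,l\le k\le l'}c_l=\alpha_k^2$. Since $\alpha_{l'}=\alpha_l$,

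$$
\sum_lc_l\|\pi_i^{l'}-\pi_i^l\|^2\le\frac4{K^2}\sum_l\alpha_l\big(\|\pi_i^l-p\|^2+\|\pi_i^{l'}-p\|^2\big)=\frac{4V_i}{K^2}.
$$

Multiply (B.2) by $c_l$, sum over $l$, and use $\sum_k\alpha_k^2\le1$. We obtain

$$
\sum_k\alpha_k^2\|d^k\|^2\le\frac{32(V_i+V_j)}{K^2}+88\tau^2.\tag{B.3}
$$

*Step 3: disagreements cancel.* Let $S^k=\sum_{l\le k}\alpha_ld^l$. At stage $k$, both agents test $S^{k-1}$, up to sign. By (4),

$$
\|S^k\|^2\le\|S^{k-1}\|^2+4\alpha_k\big(\tau\|S^{k-1}\|+\tau^2\big)+\alpha_k^2\|d^k\|^2.
$$

Thus $s=\max_k\|S^k\|$ satisfies $s^2\le4\tau s+4\tau^2+\sum_k\alpha_k^2\|d^k\|^2$. It follows that $s^2\le24\tau^2+2\sum_k\alpha_k^2\|d^k\|^2$. Since $S^{2K}=\bar\pi_i-\bar\pi_j$, inequality (B.3) proves (5). ∎

### C. Proof of Theorem 1

By scaling, assume $U=1$ and $\beta\ge1$. Fix a comparator $(\omega_j)_{j\in\mathcal C}$. Put $z_j^*=(\omega_j^\top x_{t,j})_t$ and $z^*=\sum_jz_j^*$, so that $z^*\in[-1,1]^T$. Let $\Phi(z)=\sum_t(\psi(z_t)-y_tz_t)$.

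Projected online gradient descent on the unit ball, started at $0$ with step $\mu$ and gradients of norm at most $2$, has linear regret at most $1/(2\mu)+2\mu T$ [23]. For our step size this is $2\sqrt T$. With (T1) and (A.1), it follows that

$$
\Big\|\sum_tr_{t,j}^kx_{t,j}\Big\|\le7\tau\sqrt T\qquad\text{for every honest }j\text{ and every }k.\tag{C.1}
$$

Suppose first that $\beta<\infty$, and set $p_t=\mathrm{clip}(\psi'(z_t^*))$. For $\pi\in[-1,1]$, the point $z'=z_t^*-(p_t-\pi)/\beta$ lies in $[-3,3]$. Smoothness and the inequality $(\psi'(z_t^*)-p_t)(p_t-\pi)\ge0$ give

$$
\psi(z')-\pi z'\le\psi(z_t^*)-\pi z_t^*-\frac{(p_t-\pi)^2}{2\beta}.
$$

For $\beta=\infty$, the same inequality holds with $p=0$ and $z'=z_t^*$. The regularizer in (2) costs at most $9/(2T)$ per sample. Therefore

$$
\Phi(z_i^k)-\Phi(z^*)\le5+\langle r_i^k,z^*-z_i^k\rangle-\frac{\|\pi_i^k-p\|^2}{2\beta}.\tag{C.2}
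$$

Choose an agent $o\in\mathcal C$ maximizing $V_o$, and write $V=V_o\le4T$. Lemma 2, applied along paths in the team, gives

$$
\|\bar\pi_j-\bar\pi_o\|\le D\big(15\tau+12\sqrt V/K\big)\qquad(j\in\mathcal C).
$$

Using (C.1) and $\sum_j\|z_j^*\|\le\sqrt T$, we get

$$
\langle y-\bar\pi_o,z^*\rangle=\sum_j\langle y-\bar\pi_j,z_j^*\rangle+\sum_j\langle\bar\pi_j-\bar\pi_o,z_j^*\rangle\le22D\tau\sqrt T+\frac{12D\sqrt{TV}}K.
$$

Average (C.2) for agent $o$ with the weights $\alpha_k$, and bound $\langle r_o^k,z_o^k\rangle$ by (T2). Some stage $k\le2K$ then satisfies

$$
\Phi(z_o^k)-\Phi(z^*)\le29D\tau\sqrt T+\frac{12D\sqrt{TV}}K-\frac V{2\beta}.\tag{C.3}
$$

Maximizing over $V$ shows that the last two terms total at most $72\beta D^2T/K^2$. Since $V\le4T$, they also total at most $24DT/K$.

It remains to pass this guarantee to the other agents. For honest $i$, honest $j\in\mathcal E_i$, and $l<l'$, definition (2) and test (T2) give

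$$
\Phi(z_i^{l'})-\Phi(z_j^l)\le5+\langle r_i^{l'},z_j^l-z_i^{l'}\rangle\le13\tau\sqrt T.
$$

Because $2K+D\le M$, at most $D$ applications lead from stage $k$ of agent $o$ to stage $M$ of any team member. Adding them to (C.3) and undoing the scaling proves (6). ∎

### D. Proof of Theorem 2

Replacing $Q(z;y)$ by $Q(Uz;y)/U$, assume $U=1$. Define

$$
\widetilde Q(z;y)=T\int_0^{1/T}\big[Q(z+w;y)+2(|z+w|-2)_+\big]\,dw+\frac{z^2}{2T}.
$$

This loss is differentiable and $(1/T)$-strongly convex. It satisfies $\widetilde Q\ge Q-1/T$ everywhere and $\widetilde Q\le Q+1/T$ on $[-1,1]$. It therefore suffices to bound the regret for $\widetilde\Phi(z)=\sum_t\widetilde Q(z_t;y_t)$.

Write $\widetilde Q'(z;y)=A(z)+yS(z)$. Then $|S|\le1$ and $S$ is $2T$-Lipschitz. Redefine $z(\pi)$ as the minimizer of $\frac{1+\pi}2\widetilde Q(z;1)+\frac{1-\pi}2\widetilde Q(z;-1)$. It lies in $[-3,3]$ and is $T$-Lipschitz in $\pi$. With $s(\pi)=S(z(\pi))$, the first-order condition gives

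$$
\widetilde Q'(z(\pi);y)=s(\pi)(y-\pi).
$$

Hence the coordinatewise product $g_i^k=s(\pi_i^k)r_i^k$ is the gradient of $\widetilde\Phi$ at $z_i^k$.

Modify Algorithm 1 as follows.

- Multiply tests (T1) and (T2) by $s(\pi)$, and the parameter increment by $s(\pi_{t,i}^k)$.
- Keep (T3).
- Replace (T4). At stage $k+2$, use the tests $s(\pi_i^k)\sigma$, where $\sigma=\mathrm{sign}(z_i^k-z')$. Here $z'$ ranges over $z_i^{k-1}$ (if $k\ge1$), $z_i^{k+1}$, and $z_j^k$ for each neighbor $j$. In the last case, set $\sigma_t=0$ when the edge is inactive in round $k$ of sample $t$.

Lemma 1 applies with $\Gamma=7T^2$ and the same $\tau$. Inequality (B.1) still holds, and (C.1) holds with $g$ in place of $r$. For each sign vector $\sigma$ above,

$$
|\langle g_i^k,\sigma\rangle|\le6\tau\sqrt T+\sqrt T\,\|\pi_i^{k+2}-\pi_i^k\|.\tag{D.1}
$$

By (B.1) and Cauchy–Schwarz, $\sum_{k\le M-2}\|\pi_i^{k+2}-\pi_i^k\|=O(\sqrt{MT}+\tau M)$.

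For each $t$, form a graph on $\mathcal C\times\{0,\dots,M-2\}$. Join $(i,k)$ to $(i,k+1)$, and join $(i,k)$ to $(j,k)$ when the edge $ij$ is active in round $k$. Since $\widetilde Q'$ is monotone, the values at the two ends of a link satisfy

$$
|g-g'|=g\,\mathrm{sign}(z-z')+g'\,\mathrm{sign}(z'-z).
$$

By (D.1), the sum of $|g-g'|$ over all samples and all links is $O\big(n^2\sqrt T(\tau M+\sqrt{MT})\big)$.

There are at least $M/(2B)$ disjoint windows of $B$ consecutive stages. In one of them, this sum is at most $E=O\big(n^2B(\tau\sqrt T+T/\sqrt M)\big)$. For every $t$, the graph restricted to that window is connected. Its first stage $k$ therefore satisfies $\|g_i^k-g_j^k\|_1\le E$ for all $i,j\in\mathcal C$. By convexity,

$$
\widetilde\Phi(z_i^k)-\widetilde\Phi(z^*)\le\langle g_i^k,z_i^k\rangle-\sum_j\langle g_j^k,z_j^*\rangle+\sum_j\langle g_j^k-g_i^k,z_j^*\rangle\le13\tau\sqrt T+E.
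$$

Finally, $\widetilde\Phi(z_i^M)-\widetilde\Phi(z_i^k)\le\langle g_i^M,z_i^M-z_i^k\rangle\le12\tau\sqrt T$. This proves (7). ∎

### E. Proof of Theorem 3

Multiplying scores and losses by $\beta$ reduces the claim to $\beta=1$ and $1\le U\le L$. Note that $L\ge3$. Set

$$
\Lambda^2=400L\ln L,\qquad\gamma=\frac U{32L\Lambda},\qquad\delta=\frac{U\gamma}{2\Lambda}=\frac{U^2}{25600L^2\ln L}.
$$

Then $2\gamma^2L=\delta/8$. We prove that the expected regret is at least $\delta T/2$.

**Step 1: the network.** A *chain* has junctions $j_0,\dots,j_q$, with two middle vertices joined to each pair of consecutive junctions. A *route* through the chain chooses one middle vertex from each pair. There are $2^q$ routes.

The left half of $\mathcal G$ consists of an outer chain starting at an agent $v$, then a single edge $f$, then an inner chain ending at an agent $u$. The right half is a mirror copy with $v',f',u'$. A path of length $D-8q-2\ge D/2$, called the *bridge*, joins $u$ to $u'$.

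A route through each of the four chains determines an induced path $\mathcal C$ of length $D$ from $v$ to $v'$. Its agents will be honest, and the other $4q$ agents faulty. The routes are chosen in Step 4.

Let $\widetilde{\mathcal G}$ be the universal covering tree of $\mathcal G$. Each of its vertices runs the program of its image, with independent private coins and common public coins and labels. Every message depends on finitely many vertices, so this execution is well defined.

Fix a lift $\widetilde{\mathcal C}$ of $\mathcal C$. The edges leaving it correspond bijectively to the edges between honest and faulty agents, and they lead to disjoint subtrees. On each such edge, the faulty agent simulates the corresponding subtree. The honest agents then have exactly the views of $\widetilde{\mathcal C}$. It therefore suffices to construct data on the tree.

**Step 2: a Gaussian field.** Let $P$ be the $L\times L$ matrix with $P_{11}=P_{k,k+1}=P_{k+1,k}=1/2$ for $1\le k<L$, and all other entries zero. It is symmetric and substochastic, so $I-P^2\succeq0$. Put $a=2(L,L-1,\dots,1)^\top$. Direct calculation gives

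$$
(I-P)a=e_1,\qquad a^\top(I-P^2)a=4L-1,\qquad(P^k\mathbf1)_1=1\quad(0\le k<L).\tag{E.1}
$$

The last identity holds because $P\mathbf1=\mathbf1-e_L/2$ and $P$ is tridiagonal.

Delete the edges and interior vertices of all lifted bridges. Call the remaining components *cells*. The cells, joined by the lifted bridges, form a tree.

The following construction is repeated independently for each sample. Draw a uniform label $y\in\{-1,1\}$. Independently, give a root cell $c$ a state $\xi_c\sim N(0,I_L)$. Moving away from the root, generate the state of each cell as $P$ times the state of its parent, plus an independent $N(0,I-P^2)$ *innovation*. Cells at distance $k$ have cross-covariance $P^k$. The law of the field therefore does not depend on the root.

Under the *null law* $\mathbb P_0$, the raw features are as follows.

- A lift of $u$ or $u'$ in a cell $c$ has raw feature $\gamma y+(\xi_c)_1$.
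- Each lift of $v$ or $v'$ has an independent $N(0,4L-1)$ raw feature.
- All other raw features are zero.

A vertex with raw feature $X$ receives $\mathrm{clip}(X/\Lambda)$.

Let $c$ and $c'$ be the cells containing the left and right halves of $\widetilde{\mathcal C}$. We name the vertices of $\widetilde{\mathcal C}$ by their images. The *planted law* $\mathbb P_1$ differs from $\mathbb P_0$ at only two vertices. The raw features of $v$ and $v'$ on $\widetilde{\mathcal C}$ are replaced, respectively, by

$$
\theta=a^\top(\xi_{c'}-P\xi_c),\qquad\theta'=a^\top(\xi_c-P\xi_{c'}).\tag{E.2}
$$

The actual instance uses $\mathbb P_1$.

**Step 3: the comparator gains.** Define the gain of a score $z$ as $yz-\psi(z)$. For both losses, it is at least $yz-z^2/2$. By (E.1), $\theta+\theta'=(\xi_c)_1+(\xi_{c'})_1$. Under $\mathbb P_1$, therefore,

$$
X_u+X_{u'}-X_v-X_{v'}=2\gamma y.
$$

Give these four features the weights $U/4,\,U/4,\,-U/4,\,-U/4$. If no feature is clipped, the score is $\delta y$.

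Gaussian tail bounds show that clipping has probability at most $8e^{-\Lambda^2/(8L)}=8L^{-50}$. On that event, the gain is at least $-2U^2$. The expected gain of the comparator per sample is thus at least

$$
(1-8L^{-50})(\delta-\delta^2/2)-16U^2L^{-50}\ge\tfrac34\delta.\tag{E.3}
$$

**Step 4: choice of routes.** All information quantities are computed under $\mathbb P_0$. Fix a lift of $f$, lying in a cell $c$, and let $\Pi$ be its full transcript. Let $Z$ consist of the public coins, all labels, and the states of $c$ at all times. Write $\nu=N(0,(4L-1)I_T)$.

The routes through the outer chain lead from this edge to $2^q$ distinct lifts of $v$. Given $Z$, their raw feature sequences $X_v$ are independent, each with law $\nu$.

The routes through the inner chain lead to $2^q$ distinct lifted bridges, and hence to distinct cells $c'$. Each defines a sequence $\theta$ by (E.2). Given $Z$, these sequences are also independent, each with law $\nu$.

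For conditionally independent variables, the conditional mutual informations with $\Pi$ sum to at most the entropy of $\Pi$, which is at most $b$. We may therefore choose the two routes so that

$$
I(X_v;\Pi\mid Z)\le b2^{-q},\qquad I(\theta;\Pi\mid Z)\le b2^{-q}.\tag{E.4}
$$

Covering automorphisms preserve $\mathbb P_0$ and act transitively on the lifts of $f$. These quantities thus depend only on the routes, and not on the lift. Choose the two routes in the right half in the same way. On $\widetilde{\mathcal C}$, (E.4) then holds together with its analogue for $X_{v'},\theta',\Pi',Z'$.

**Step 5: the planting is invisible.** Cutting the lifts of $f$ and $f'$ on $\widetilde{\mathcal C}$ splits the tree into left, middle, and right parts. Let $\Omega$ consist of $Z$, $Z'$, and all raw features and private coins of the middle part. Its law is the same under $\mathbb P_0$ and $\mathbb P_1$, and it determines $\theta$ and $\theta'$.

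Under $\mathbb P_0$, given $\Omega$, the features and private coins of the left and right parts are independent. Their laws depend only on $Z$ and $Z'$, respectively. This is because the three parts use disjoint sets of innovations, oriented away from the cells $c$ and $c'$.

For a transcript $w$, feed the left part the incoming messages recorded in $w$. Let $\rho_w(Z,x)$ be the probability, given $Z$ and $X_v=x$, that it sends the outgoing messages recorded in $w$. Put $\bar\rho_w(Z)=\int\rho_w(Z,x)\,d\nu(x)$. Define $\rho'$ and $\bar\rho'$ likewise for the right part. Then

$$
\begin{aligned}
\mathbb P_0(\Pi=w,\Pi'=w'\mid\Omega)&=\chi\,\bar\rho_w(Z)\,\bar\rho'_{w'}(Z'),\\
\mathbb P_1(\Pi=w,\Pi'=w'\mid\Omega)&=\chi\,\rho_w(Z,\theta)\,\rho'_{w'}(Z',\theta').
\end{aligned}
$$

Here $\chi=\chi(\Omega,w,w')$ indicates that the middle part is consistent with both transcripts.

Put $F(x)=\rho_\Pi(Z,x)/\bar\rho_\Pi(Z)$, and define $F'$ similarly. The total variation distance $\kappa$ between the two laws of $(\Omega,\Pi,\Pi')$ satisfies

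$$
\kappa=\mathbb E_0\big(1-F(\theta)F'(\theta')\big)_+\le\mathbb E_0(1-F(\theta))_++\mathbb E_0(1-F'(\theta'))_+.
$$

Under $\mathbb P_0$, given $Z$, the inputs and private coins on the two sides of the lift of $f$ are independent. By Bayes' rule, $F$ is therefore the density, with respect to $\nu$, of the law of $X_v$ given $(\Pi,Z)$.

Given $(\Pi,Z)$, the function $(1-F)_+$ is fixed and takes values in $[0,1]$. Its $\nu$-integral equals $\mathrm{TV}(\mathrm{Law}(X_v\mid\Pi,Z),\nu)$. Consequently,

$$
\mathbb E_0\big[(1-F(\theta))_+\mid\Pi,Z\big]\le\mathrm{TV}\big(\mathrm{Law}(X_v\mid\Pi,Z),\nu\big)+\mathrm{TV}\big(\mathrm{Law}(\theta\mid\Pi,Z),\nu\big).
$$

By Pinsker's inequality, Jensen's inequality, and (E.4), each term on the right has mean at most $\sqrt{b2^{-q}/2}$. The same holds for the right part. Hence

$$
\kappa\le3\sqrt{b2^{-q}}\le\delta/32.\tag{E.5}
$$

The last inequality holds with $c_0=10^{-13}$, because $U\ge1$ and $\ln^2L\le L$. The labels and the entire view of $u$ are functions of $(\Omega,\Pi,\Pi')$.

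**Step 6: agent $u$ gains little.** Fix a time $t$. When $u$ predicts, its view depends only on coins, earlier samples, and current features within distance $M$. Each bridge has length at least $D/2$. The nonzero features among these therefore lie in cells at distance $k\le L-1$ from $c$.

Put $W=\xi_c+\gamma y\mathbf1$ for the current sample. By (E.1), the raw feature at a lift of $u$ or $u'$ in such a cell equals $(P^kW)_1$ plus a linear combination of innovations. These innovations are independent of $(y,W)$. Under $\mathbb P_0$, so are the coins, the earlier samples, and the features at lifts of $v$ and $v'$. The view is thus conditionally independent of $y$ given $W$.

Let $m_0$ and $m_1$ be the conditional means of $y$ given the view, under $\mathbb P_0$ and $\mathbb P_1$. Regard both as functions of the view with values in $[-1,1]$. Since $\mathbb E_0[y\mid W]=\tanh(\gamma\mathbf1^\top W)$,

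$$
\mathbb E_0m_0^2\le\gamma^2\,\mathbb E_0(\mathbf1^\top W)^2=\gamma^2(L+\gamma^2L^2)\le2\gamma^2L=\delta/8.
$$

The quantity $2ym_1-m_1^2$ lies in $[-3,1]$. By (E.5),

$$
\mathbb E_1m_1^2=\mathbb E_1[2ym_1-m_1^2]\le\mathbb E_0[2ym_1-m_1^2]+4\kappa\le\mathbb E_0m_0^2+4\kappa\le\delta/4.
$$

For both losses, $\sup_z\{mz-\psi(z)\}\le m^2$ when $|m|\le1$. For least squares, the supremum is $m^2/2$. For the logistic loss, it is $\frac{1+m}2\ln(1+m)+\frac{1-m}2\ln(1-m)$, and $\ln(1+s)\le s$ gives the claim.

The expected gain of $u$ is therefore at most $\delta/4$ at every time. Comparing with (E.3) and summing over $t$ gives expected regret at least $\delta T/2$. ∎

### F. Proof of Corollary 1

The upper bound follows from Theorem 1 and Section 4.2.

For the second term of the lower bound, apply Theorem 3 with $q=\lfloor(D-4)/16\rfloor$ and smoothness $\min\{\beta,L/U\}$. The resulting loss satisfies Assumption 2, and $L\le3M/D\le M$. Thus (8) is $\Omega(\varepsilon T/\ln M)$.

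For the first term, take $\psi=0$, one feature identically equal to $1$, and independent uniform labels in $\{-1,1\}$. The learner has expected gain zero. The best comparator has expected gain $U\,\mathbb E|\sum_ty_t|=\Omega(U\sqrt T)$. ∎
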